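# On the Convergence of Asynchronous Parallel Pattern Search with Unbounded Delays

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Kolda and Torczon proved that the processes of asynchronous parallel pattern search share a stationary accumulation point when the objective is continuously differentiable, its initial level set is bounded, and all evaluation and communication delays are bounded. We keep their algorithm and determine how far the last hypothesis can be weakened. A nondecreasing bound $\tau(t)$ on the delays at time $t$ guarantees their conclusion for all such problems and all schedules if and only if $\liminf \tau(t)/\log t=0$. Above this threshold the method can fail on a strictly convex quartic polynomial. The conclusion also holds almost surely for independent, identically distributed delays with finite mean. Finally, for bounded delays and a Lipschitz gradient we prove a complexity bound. For coordinate directions with step halving and unit resets, in dimension $n\ge2$ and with evaluations lasting from 1 to $\eta\ge2$ time steps, the worst-case number of improvements needed to bring the gradient norm down to $\varepsilon$ is $\Theta(\varepsilon^{-n\eta})$.

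**Keywords:** asynchronous parallel optimization, pattern search, unbounded delays, global convergence, worst-case complexity

## 1. Introduction

Hough, Kolda, and Torczon [5] designed asynchronous parallel pattern search (APPS) for the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f:\mathbb R^n\to\mathbb R. \tag{1.1}$$

Each process searches along its own direction, announces its improvements, and never waits for the others. Kolda and Torczon [9, Theorem 7.5] showed that the processes have a common accumulation point that is stationary for (1.1). They assume that every evaluation takes at most $\eta$ time steps and every message at most $\gamma$, for constants $\eta$ and $\gamma$. Here we prove the same conclusion for the same algorithm without these constants, keeping their other hypotheses.

Our main theorem asks only for a sequence of time windows on which the delays are small compared with the logarithm of the window length. It covers delays of size $o(\log t)$, and it covers independent, identically distributed delays with finite mean almost surely. The logarithmic growth order cannot be improved. For bounded delays and a Lipschitz gradient, the argument also gives a complexity bound, whose exponent we show to be exact for a standard coordinate version of APPS when $n,\eta\ge2$.

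The closest earlier work is [9], which rests on the lattice argument of Torczon [11]. Later asynchronous direct search methods use other architectures. Kolda [7] and Griffin, Kolda, and Lewis [3] introduce a central manager and treat constraints, while Audet, Dennis, and Le Digabel [2] obtain convergence from a dedicated polling process. A recent survey is [10]. Unbounded delays have been analyzed for fixed-point and gradient iterations [4, 13], with step sizes chosen according to the delays. For synchronous direct search with a sufficient decrease test, Vicente [12] proved an $O(\varepsilon^{-2})$ bound. APPS uses no information about the delays and accepts any decrease, so these results do not apply to it. We know of no earlier delay threshold or complexity bound for APPS.

The difficulty is that news of an improvement resets the step length of the process that receives it. A slow process can therefore be interrupted again and again before it reaches a step short enough to succeed. In [9] this is excluded by an argument by contradiction that places the whole history of the search on one lattice. We show instead that, whatever happened before a given window, frequent interruptions confine the search to a few translates of a lattice. Counting lattice points then limits how long the interruptions can continue.

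We describe APPS in §2. In §3 we carry out the count, and in §4 we deduce that every long window contains an uninterrupted stretch. The convergence theorem and the complexity bound follow in §5. In §6 we show that the logarithmic threshold is sharp, and in §7 we do the same for the complexity exponent. We end with an extension and two open questions.

**Standard notation.** The norm $\|\cdot\|$ is Euclidean, $e_1,\dots,e_n$ are the coordinate vectors, and $x[j]$ is the $j$th entry of $x$. Intervals of time steps or indices contain only integers. Superscripts on $x$, $y$, and $\Delta$ are never powers.

## 2. APPS

We recall the algorithm of [9, §3]. Time is measured by a global clock $t=0,1,2,\dots$ to which the processes have no access. Process $i\in\mathcal P=\{1,\dots,p\}$ has a nonzero direction $d_i$, a best known point $x_i^t$, and a step-length control parameter $\Delta_i^t$. All processes start from the same $x^0$ and $\Delta^0$.

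### 2.1. Assumptions

The following hold throughout.

1. The level set $\mathcal L(x^0)=\{x: f(x)\le f(x^0)\}$ is bounded, and $f$ is continuously differentiable on an open set containing its closure.
2. The set $\mathcal D=\{d_1,\dots,d_p\}$ positively spans $\mathbb R^n$ and lies in $B\mathbb Z^n$ for a nonsingular matrix $B$. Rational directions satisfy the second requirement.
3. Step lengths are governed by a rational number $\Lambda>1$, an integer $\ell\ge1$, and constants $0<\Delta^{\min}\le\Delta^0\le\Delta^{\max}<\infty$.
4. Every evaluation takes at least one time step. Messages may be instantaneous.

We place no general upper bound on delays, and messages may be lost. Let $M$ be the numerator of $\Lambda$ in lowest terms, and put

$$\beta=M^{n\ell}.$$

In the report [9], $\Lambda$ is an integer, so that $M=\Lambda$, and our $\ell$ is its $-\ell^{\min}$.

### 2.2. Successful and unsuccessful time steps

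Ties are broken by a fixed strict total order on $\mathbb R^n$. We write $x\prec x'$, and call $x$ *better*, if $f(x)<f(x')$ or if the values are equal and $x$ wins the tie. The symbol $\preceq$ also allows $x=x'$.

At time 0, process $i$ begins to evaluate $f(x^0+\Delta^0d_i)$. At each time $t\ge1$ it acts as follows.

1. Suppose it finishes an evaluation begun at time $s$, at the trial point $z=x_i^s+\Delta_i^sd_i$. If $f(z)<f(x_i^{t-1})$, then $z$ is *accepted*. The process pairs $z$ with a value $\Lambda^k\Delta_i^s\in[\Delta^{\min},\Delta^{\max}]$, where $k\ge0$ is an integer, and sends the pair to the others.
2. It examines its newly accepted pair, if any, together with the pairs arriving at time $t$. If the best of their points is better than $x_i^{t-1}$, the corresponding pair becomes $(x_i^t,\Delta_i^t)$ and $t$ is *successful*.
3. Otherwise $x_i^t=x_i^{t-1}$. If the process has just finished an evaluation begun at time $s$ and $x_i^s=x_i^t$, then $t$ is a *contraction* and $\Delta_i^t=\Lambda^{-k}\Delta_i^{t-1}$ for some $k\in\{1,\dots,\ell\}$. In the remaining cases $\Delta_i^t=\Delta_i^{t-1}$.
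4. If it has just finished an evaluation, it begins another at $x_i^t+\Delta_i^td_i$.

Let $\mathcal C_i$ be the set of contractions of process $i$. Every $\Delta_i^t$ is $\Delta^0$ times an integer power of $\Lambda$ and is at most $\Delta^{\max}$. If $s\le t$ is zero or successful for process $i$, then

$$\Delta_i^t\ge\Lambda^{-\ell(t-s)}\Delta^{\min}. \tag{2.1}$$

Neither $x_i$ nor $\Delta_i$ changes in the course of an evaluation that ends in a contraction, so

$$f(x_i^t+\Delta_i^{t-1}d_i)\ge f(x_i^t)\quad\text{for all }t\in\mathcal C_i. \tag{2.2}$$

### 2.3. The leader and regular windows

The *leader* $y^t$ is the best of $x_1^t,\dots,x_p^t$. Equivalently, it is the best among $x^0$ and the points accepted up to time $t$. Both $y^t$ and $x_i^t$ are nonincreasing for $\preceq$. A *pause of length $P$* is an interval $[s,s+P]$ on which the leader is constant.

The next definition takes the place of the global delay bounds.

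**Definition 2.1.** Let $\eta\ge1$ and $\gamma\ge0$ be integers. A window $[a,b]$, of length $b-a$, is *$(\eta,\gamma)$-regular* if, for all $t\in[a,b]$ and $i\in\mathcal P$,

- (R1) process $i$ finishes an evaluation in $(t,t+\eta]$, and
- (R2) $x_i^{t+\gamma}\preceq y^t$.

Since the leader is either $x^0$ or a point that was sent to all processes, the following condition implies regularity.

- (S) For every $s\le b$, evaluations begun at time $s$ finish by $\max\{s,a\}+\eta$, and messages sent at time $s$ arrive by $\max\{s,a\}+\gamma$.

Under the hypotheses of [9], every window satisfies (S).

## 3. Without a pause, the iterates lie on few translates of a lattice

In this section, $[a,b]$ is an $(\eta,\gamma)$-regular window that contains no pause of length $P\ge1$, and $Q=P+\gamma$. We first show that the step lengths cannot become small. This is a local, quantitative form of the reasoning in [9, Lemmas 6.6 and 6.7].

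**Lemma 3.1.** *For all $i\in\mathcal P$ and $t\in[a+Q,b]$,*

$$\Delta_i^t\ge\Lambda^{-\ell Q}\Delta^{\min}. \tag{3.1}$$

*If $a=0$, then (3.1) holds for all $t\in[0,b]$.*

*Proof.* Put $s=t-Q$. The interval $[s,s+P]$ lies in the window and is not a pause. By (R2),

$$x_i^t\preceq y^{s+P}\prec y^s\preceq x_i^s.$$

Hence process $i$ has a success in $(s,t]$, and (2.1) gives (3.1). If $a=0$ and $t<Q$, apply (2.1) with $s=0$. □

Next we identify the lattice. Let $\bar\Delta$ be the largest number $\Lambda^k\Delta^0$, $k\in\mathbb Z$, not exceeding $\Delta^{\max}$, and let $r_0=\lfloor\log_\Lambda(\Delta^{\max}/\Delta^{\min})\rfloor$. A parameter satisfying (3.1) equals $\Lambda^{-j}\bar\Delta$ with $0\le j\le r_0+\ell Q$. It is therefore an integer multiple of $h=M^{-r_0-\ell Q}\bar\Delta$, and the corresponding step lies in

$$\mathcal G=hB\mathbb Z^n.$$

Let $\rho$ be the diameter of $B^{-1}\mathcal L(x^0)$ in the maximum norm. The number of points of $\mathcal L(x^0)$ on any translate of $\mathcal G$ is at most

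$$(1+\rho/h)^n\le C\beta^Q,\qquad\text{where } C=M^{nr_0}(1+\rho/\Delta^0)^n. \tag{3.2}$$

The constant $C\ge1$ does not depend on the window.

Steps taken before the window may have been arbitrarily short. The next lemma shows that they affect only the positions of the translates, and not the bound on their number.

**Lemma 3.2.** *The leader takes at most $(1+pQ)C\beta^Q$ values on $[a+Q,b]$. If $a=0$, it takes at most $C\beta^Q$ values on $[0,b]$.*

*Proof.* Let $\mathcal R$ consist of $y^a$ and the trial points of all evaluations that begin before $a+Q$ and finish after $a$. Each process has at most one such evaluation beginning by time $a$, and at most one beginning at each of $a+1,\dots,a+Q-1$. Thus $|\mathcal R|\le1+pQ$.

We prove by induction on $t\in[a+Q,b]$ that $x_i^t\in\mathcal R+\mathcal G$ for every $i$. By (R2), $x_i^t\preceq y^a$. If $x_i^t=y^a$, we are done. Otherwise $x_i^t$ is better than $x^0$ and every point accepted by time $a$, so it was accepted during $(a,t]$. Write

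$$x_i^t=x_j^s+\Delta_j^sd_j,$$

where $s<t$ is the time at which its evaluation began. If $s<a+Q$, then $x_i^t\in\mathcal R$. If $s\ge a+Q$, then $x_j^s\in\mathcal R+\mathcal G$ by induction, and $\Delta_j^sd_j\in\mathcal G$ by Lemma 3.1. This completes the induction, and (3.2) gives the first bound.

If $a=0$, every step begun in $[0,b]$ lies in $\mathcal G$ by Lemma 3.1. All points held during the window then lie in $x^0+\mathcal G$, which gives the second bound. □

## 4. Every long regular window contains a pause

A window without a pause has many different leaders. Comparing this with Lemma 3.2 bounds its length.

**Lemma 4.1.** *Let $P\ge1$ and $Q=P+\gamma$. An $(\eta,\gamma)$-regular window $[a,a+T]$ contains a pause of length $P$ if*

$$T\ge(p+2)\,C\,Q^2\beta^Q. \tag{4.1}$$

*If $a=0$, it suffices that $T\ge CQ\beta^Q$.*

*Proof.* Assume there is no such pause. Since $Q\ge P$, the leaders at the times $a+jQ$, $0\le j\le\lfloor T/Q\rfloor$, are distinct. Lemma 3.2 gives $\lfloor T/Q\rfloor\le(1+pQ)C\beta^Q$. Hence $T/Q<(2+pQ)C\beta^Q$, contrary to (4.1). If $a=0$, Lemma 3.2 gives $\lfloor T/Q\rfloor+1\le C\beta^Q$, so $T<CQ\beta^Q$. □

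During a long pause, all processes contract repeatedly at the same point, as in [9, Lemmas 7.3 and 7.4].

**Lemma 4.2.** *Let $K\ge0$ be an integer and $P=(K+2)\eta+\gamma$. Suppose an $(\eta,\gamma)$-regular window contains a pause of length $P$ with leader $y$. Then every process $i$ has a contraction $t_i$ with*

$$x_i^{t_i}=y\quad\text{and}\quad\Delta_i^{t_i-1}\le\Lambda^{-K}\Delta^{\max}.$$

*Proof.* Let the pause be $[s,s+P]$. For $t\in[s+\gamma,s+P]$, condition (R2) gives

$$y=y^t\preceq x_i^t\preceq x_i^{s+\gamma}\preceq y.$$

So process $i$ holds $y$ throughout this interval and has no success in $(s+\gamma,s+P]$. By (R1), it finishes at least $K+2$ evaluations there. All but possibly the first also begin there, and therefore end in contractions. The last of these is preceded by at least $K$ contractions with no success in between. Take it as $t_i$. □

## 5. A common stationary accumulation point under unbounded delays

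We can now prove the main theorem.

**Theorem 5.1.** *Let the assumptions of §2.1 hold. Suppose that, for some $\beta_1>\beta$, the run has $(\eta_k,\gamma_k)$-regular windows of lengths $T_k\ge1$ such that*

$$\lim_{k\to\infty}\frac{\log_{\beta_1}T_k-2\gamma_k}{\eta_k}=+\infty. \tag{5.1}$$

*Then there are a point $\hat x$ with $\nabla f(\hat x)=0$ and infinite sets $\hat{\mathcal C}_i\subseteq\mathcal C_i$ such that, for every $i\in\mathcal P$,*

$$\lim_{t\in\hat{\mathcal C}_i}\Delta_i^t=0,\qquad \lim_{t\in\hat{\mathcal C}_i}x_i^t=\hat x,\qquad \lim_{t\in\hat{\mathcal C}_i}\nabla f(x_i^t)=0.$$

*Proof.* Given an integer $K\ge0$, use (5.1) to choose $k$ with

$$T_k\ge\beta_1^Q,\qquad\text{where } Q=(K+2)\eta_k+2\gamma_k.$$

Since $Q\ge K+2$ and $\beta_1>\beta$, inequality (4.1) holds once $K$ is large enough. Lemmas 4.1 and 4.2 then provide a point $w_K\in\mathcal L(x^0)$ and, for each $i$, a contraction $t_{i,K}$ at which process $i$ holds $w_K$. Let $\alpha_{i,K}$ be its step-length control parameter just before that contraction. By Lemma 4.2 and (2.2),

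$$0<\alpha_{i,K}\le\Lambda^{-K}\Delta^{\max}\quad\text{and}\quad f(w_K+\alpha_{i,K}d_i)\ge f(w_K). \tag{5.2}$$

Inequality (2.1) with $s=0$ shows that $t_{i,K}\to\infty$ as $K\to\infty$. Pass to a subsequence of the $K$ along which $w_K$ converges to some $\hat x$, and let $\hat{\mathcal C}_i$ consist of the corresponding times $t_{i,K}$. The first two limits follow.

For large $K$ in the subsequence, (5.2) and the mean value theorem give a point between $w_K$ and $w_K+\alpha_{i,K}d_i$ at which the derivative of $f$ along $d_i$ is nonnegative. In the limit, $\nabla f(\hat x)^Td_i\ge0$ for every $i$. Since $-\nabla f(\hat x)$ is a nonnegative combination of the $d_i$, we obtain $\nabla f(\hat x)=0$. Continuity of $\nabla f$ gives the third limit. □

Theorem 7.5 of [9] is the case in which $\eta_k$ and $\gamma_k$ are constant and the windows are $[0,k]$. The same windows allow growing delays.

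**Corollary 5.2.** *Suppose an evaluation begun at time $t$ takes at most $\eta(t)$ time steps and a message sent at time $t$ takes at most $\gamma(t)$, where both functions are nondecreasing and integer valued. The conclusion of Theorem 5.1 holds if there is a constant $c<1/2$ such that, along some sequence $T\to\infty$,*

$$\eta(T)=o(\log T)\quad\text{and}\quad\gamma(T)\le c\log_\beta T.$$

*Proof.* By (S), the window $[0,T]$ is $(\eta(T),\gamma(T))$-regular. Choose $\beta_1>\beta$ with $\log\beta/\log\beta_1>2c$. Along the given sequence, the numerator in (5.1) is at least a fixed positive multiple of $\log T$. □

For random delays we use the freedom to place the windows anywhere.

**Corollary 5.3.** *Let $W_0,W_1,\dots$ be independent, identically distributed random variables with finite mean. If every evaluation begun and every message sent at time $t$ takes at most $W_t$ time steps, then the conclusion of Theorem 5.1 holds almost surely.*

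*Proof.* Extend the sequence to negative indices by independent copies. Choose an integer $\eta\ge1$ with $\Pr(W_0\le\eta)>0$. For a fixed $T$, let $E_a$ be the event that

$$W_s\le\eta+\max\{a-s,0\}\quad\text{for all }s\le a+T.$$

Its probability is

$$\Pr(W_0\le\eta)^{T+1}\prod_{j\ge1}\Pr(W_0\le\eta+j).$$

This is positive, because every factor is positive and $\sum_j\Pr(W_0>\eta+j)<\infty$. The events $E_a$ are shifts of one another, so by the ergodic theorem one of them with $a\ge0$ occurs almost surely. On $E_a$, the window $[a,a+T]$ satisfies (S) with $\gamma=\eta$. Thus, almost surely, there are $(\eta,\eta)$-regular windows of every length, and (5.1) holds. □

The corollary includes the model in which all durations are independent and each process and each link has its own distribution with finite mean. To see this, draw in advance a duration for every process and link at every time $t$, and let $W_t$ be the largest of those drawn for time $t$.

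We next make the argument quantitative. Let $T_\varepsilon$ be the first time at which $\|\nabla f(y^t)\|\le\varepsilon$, and let $N_\varepsilon\le T_\varepsilon$ be the number of distinct leaders before that time. The cosine measure

$$\kappa=\min_{\|v\|=1}\max_{i\in\mathcal P}\frac{v^Td_i}{\|d_i\|}$$

is positive because $\mathcal D$ positively spans $\mathbb R^n$.

**Theorem 5.4.** *In addition to §2.1, suppose that $\nabla f$ is Lipschitz on $\mathbb R^n$ with constant $L$, and that evaluations and messages take at most $\eta$ and $\gamma$ time steps. Put $A=L\Delta^{\max}\max_i\|d_i\|/(2\kappa)$. For $0<\varepsilon\le A$, let $K=\lceil\log_\Lambda(A/\varepsilon)\rceil$ and $Q=(K+2)\eta+2\gamma$. Then*

$$N_\varepsilon\le C\beta^Q\quad\text{and}\quad T_\varepsilon\le1+CQ\beta^Q.$$

*In particular, $N_\varepsilon=O(\varepsilon^{-\sigma})$ and $T_\varepsilon=O(\varepsilon^{-\sigma}\log(1/\varepsilon))$, where $\sigma=\eta\log_\Lambda\beta$. If $\Lambda$ is an integer, then $\sigma=n\ell\eta$.*

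*Proof.* We use the standard gradient estimate at an unsuccessful poll [8]. Let $y$ be the leader of a pause of length $P=Q-\gamma$, and choose $i$ with $-\nabla f(y)^Td_i\ge\kappa\|\nabla f(y)\|\|d_i\|$. By Lemma 4.2 and (2.2), some $\alpha\in(0,\Lambda^{-K}\Delta^{\max}]$ satisfies

$$0\le f(y+\alpha d_i)-f(y)\le-\alpha\kappa\|\nabla f(y)\|\|d_i\|+\tfrac12L\alpha^2\|d_i\|^2.$$

Hence $\|\nabla f(y)\|\le A\Lambda^{-K}\le\varepsilon$. It follows that no window $[0,b]$ with $b<T_\varepsilon$ contains a pause of length $P$. Lemma 4.1 now bounds $T_\varepsilon$, and Lemma 3.2 bounds $N_\varepsilon$. Finally, $\beta^Q\le\beta^{3\eta+2\gamma}(A/\varepsilon)^\sigma$. □

## 6. Logarithmic delays can prevent convergence

For the lower bounds we use *coordinate APPS*, by which we mean the choice

$$\mathcal D=\{\pm e_1,\dots,\pm e_n\},\qquad\Lambda=2,\qquad\ell=1,\qquad\Delta^{\min}=\Delta^0=\Delta^{\max}=1.$$

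A success resets the step length to 1, and a contraction halves it. We say that a step of length $2^{-m}$ has *depth* $m$.

Our schedules are built from *phases*. At the start of a phase, the participating processes hold the same point and begin evaluations at depth 0. No trial point is accepted before the last time step of the phase. At that time step they all finish an evaluation and, through instantaneous messages, adopt the same new point. A process that performs $j$ evaluations in a phase thus tries the depths $0,\dots,j-1$.

### 6.1. Slow evaluations

Consider the polynomial

$$q(u,v)=(u-v)^2+(u+v-\tfrac13)^4.$$

Put $z_0=(0,0)$. Given $z_{k-1}$, let $m_k\ge0$ be the least depth at which one of the four coordinate steps decreases $q$. Let $z_k$ be a best point at that depth, with ties broken in any way. The sequence is infinite because $\nabla q$ does not vanish at points with dyadic rational coordinates. We show that the depths grow only logarithmically.

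**Lemma 6.1.** *For all $k\ge1$, we have $m_k\le9\log_2(6k)$.*

*Proof.* Use the variables $\zeta=u-v$ and $s=u+v-1/3$, so that $q=\zeta^2+s^4$. The four steps of length $h$ change $(\zeta,s)$ by $(\pm h,\pm h)$, with all four choices of sign. Since $q$ decreases, $|s|\le1/3$ throughout.

Call a step a *record* if it is shorter than all earlier steps, counting the first step as a record. There are infinitely many records, because the $z_k$ are distinct and bounded. Let the $j$th record have index $k_j$, length $h_j$, and starting point $(\zeta_j,s_j)$. We establish three facts.

*(a) $\zeta_j=0$ and $|s_{j+1}|\ge h_j/3$.* We have $\zeta_1=0$. All steps before $k_{j+1}$ have lengths that are multiples of $h_j$, so $\zeta_{j+1}$ and $s_{j+1}+1/3$ lie in $h_j\mathbb Z$. The distance from $1/3$ to this set is $h_j/3$, which gives the inequality. Suppose $\zeta_{j+1}\ne0$. The step of length $h_j$ directed toward zero in both variables lowers $\zeta^2$ by at least $h_j^2$ and raises $s^4$ by less than $h_j^4\le h_j^2$. It therefore decreases $q$, so step $k_{j+1}$ could not be a record.

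*(b) $|s_j|^3/2<h_j<s_j^2$.* A decrease from $(0,s_j)$ with length $h$ requires $h^2<s_j^4$. Conversely, every $h\le|s_j|^3$ gives a decrease, because

$$s_j^4-(|s_j|-h)^4>h|s_j|^3\ge h^2.$$

The interval $(|s_j|^3/2,|s_j|^3]$ contains a power of 2, and the lower bound follows.

*(c) $k_{j+1}\ge1/(3|s_j|)$.* From the start of step $k_j$ onward we have $|\zeta|<s_j^2$, so all these steps are shorter than $2s_j^2$. Let $k\in(k_j,k_{j+1}]$ be the first later index whose step has length at most $h_j$. At $z_{k-1}$, the variable $\zeta$ is an odd multiple of $h_j$. If $|s|>h_j$ there, a step of length $2h_j<1$ would lower $|s|$ without raising $|\zeta|$, contrary to the choice of $k$. So $|s|\le h_j<|s_j|/3$ at $z_{k-1}$. Moving $s$ by $2|s_j|/3$ takes at least $1/(3|s_j|)$ steps, which proves (c).

Together these facts give

$$h_{j+1}>\frac{|s_{j+1}|^3}{2}\ge\frac{h_j^3}{54}>\frac{|s_j|^9}{432}>(6k_{j+1})^{-9}.$$

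Also $h_1>1/54$ by (b). Every step is at least as long as the most recent record, and the lemma follows. □

We now add a third variable and slow down the one process that could improve it.

**Theorem 6.2.** *Let $\tau(t)\ge1$ be nondecreasing and integer valued, with $\liminf_{t\to\infty}\tau(t)/\log t>0$. For the strictly convex polynomial*

$$f(u,v,w)=(u-v)^2+(u+v-\tfrac13)^4+w^2,$$

*there are a starting point and a run of coordinate APPS in which messages are instantaneous, an evaluation begun at time $t$ takes at most $\tau(t)$ time steps, and $\inf_{i,t}\|\nabla f(x_i^t)\|>0$.*

*Proof.* By the hypothesis on $\tau$, there is an integer $K\ge0$ such that

$$9\log_2(6k)+1\le(K+1)\,\tau(k-1)\quad\text{for all }k\ge1.$$

Put $w_0=2^{-K-1}$ and start at $(z_0,w_0)$. Suppose that phase $k$ starts at $(z_{k-1},w_0)$, at a time no earlier than $k-1$, and let it last $m_k+1$ time steps.

The process with direction $-e_3$ divides the phase into at most $K+1$ evaluations, each lasting at most $\tau(k-1)$ time steps. This is possible by Lemma 6.1. All its steps have length at least $2^{-K}=2w_0$, so none decreases $f$.

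The other processes take one time step per evaluation. The direction $e_3$ never gives a decrease, and the remaining four directions first give one at depth $m_k$. The phase therefore ends with all processes at $(z_k,w_0)$. By induction, $\partial f/\partial w=2w_0$ at every point held during the run. □

Combining the positive and negative results identifies the threshold.

**Corollary 6.3.** *Let $\tau(t)\ge1$ be nondecreasing and integer valued. The following are equivalent.*

1. *The conclusion of Theorem 5.1 holds for every instance satisfying §2.1 and every run in which evaluations and messages started at time $t$ take at most $\tau(t)$ time steps.*
2. $\liminf_{t\to\infty}\tau(t)/\log t=0$.

*Proof.* Corollary 5.2 shows that 2 implies 1. Theorem 6.2 shows that 1 fails when 2 does. □

### 6.2. Slow messages

Corollary 5.2 allows message delays up to a small multiple of $\log t$. We show that a larger multiple can cause failure even when all processes are equally fast.

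Here and in §7 we prescribe a path and then fit a function to it, in the spirit of Audet's examples for synchronous pattern search [1]. The paths follow the ordering of the reflected Gray code, familiar in optimization from the Klee–Minty cube [6]. Let $\nu(k)$ be the exponent of the largest power of 2 dividing $k$. On any finite interval of positive integers, $\nu$ attains its maximum only once, since between two integers with equal $\nu$ there is one with larger $\nu$.

**Lemma 6.4.** *Let $v_0,v_1,\dots$ be a finite or infinite list of distinct vectors of the form $2^{-m}e_i$, $m\ge1$, in order of nondecreasing depth. Consider a path with steps $z_k-z_{k-1}=\pm v_{\nu(k)}$, with arbitrary signs. If the integer $m$ is less than the depth of step $k$, then*

$$z_l-z_{k-1}\notin2^{-m}\mathbb Z^n\quad\text{for all }l\ge k.$$

*Proof.* Let $r$ be the maximum of $\nu$ on $[k,l]$, and write $v_r=2^{-m'}e_i$. Then $m'>m$. The vector $v_r$ occurs exactly once among steps $k,\dots,l$, and every other one of these steps along $\pm e_i$ is longer. So the $i$th entry of $z_l-z_{k-1}$ is an odd multiple of $2^{-m'}$. □

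**Theorem 6.5.** *There are a function $f\in C^\infty(\mathbb R^2)$ with bounded level sets and a run of coordinate APPS in which every evaluation takes one time step, a message sent at time $t$ takes at most $2\log_2t$ time steps, and $\inf_{i,t}\|\nabla f(x_i^t)\|>0$.*

*Proof.* *The path.* On the real line, take $v_r=4^{-r-1}$, $z_0=0$, and $z_k=z_{k-1}\pm v_{\nu(k)}$. Give the successive uses of each $v_r$ the signs $+,+,-,+,-,\dots$, alternating after the first. Step $k$ has depth $m_k=2\nu(k)+2$. The base-4 digit of $z_k$ corresponding to $v_r$ is 0 for $k<2^r$, and is 1 or 2 from then on.

Let $\mathcal A$ be the compact set of sums $\sum_{r\ge0}c_rv_r$ with all $c_r\in\{1,2\}$. It contains every accumulation point of the path, so the sets

$$Z_k=\mathcal A\cup\{z_l:l\ge k\}$$

are closed. The set $\mathcal A$ contains no dyadic rational, since the base-4 expansions of such a number end in 0s or in 3s.

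Let $F_k$ consist of $z_{k-1}$ and the points $z_{k-1}\pm2^{-m}$, $0\le m\le m_k$, other than $z_k$. We claim that $F_k\cap Z_k=\emptyset$. The points of $F_k$ are dyadic, so they are not in $\mathcal A$. By Lemma 6.4, it remains only to exclude

$$z_l-z_{k-1}=-(z_k-z_{k-1})\quad\text{with } l>k.$$

Let $r$ be the maximum of $\nu$ on $[k,l]$. If $r>\nu(k)$, the left side is an odd multiple of $v_r$ and the right side is an even multiple. If $r=\nu(k)$, then $z_l-z_k$ is a multiple of $4v_r$, whereas the equation requires $|z_l-z_k|=2v_r$. This proves the claim.

*The function.* The sets $Z_k$ decrease, so $Z_k$ is disjoint from the finite set $F_1\cup\dots\cup F_k$. Choose a smooth, compactly supported $g_k\ge0$ that equals 1 on this finite set and vanishes on $Z_k$. Choose $\mu_k>0$ so that $\mu_kg_k$ and its first $k$ derivatives are bounded in absolute value by $2^{-k}$. Let $\psi\ge0$ be smooth, vanish on $[0,1]$, and tend to infinity with $|z|$. Then $g=\psi+\sum_k\mu_kg_k$ is smooth, and

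$$g(z_k)<g(z_{k-1})=\sum_{j\ge k}\mu_j\le g(z)\quad\text{for all }z\in F_k. \tag{6.1}$$

Put $f(z,w)=g(z)+w^2$ and start at $(0,1/32)$.

*The schedule.* The three processes with directions $e_1$, $-e_1$, and $e_2$ work in phases. By (6.1), phase $k$ lasts $2\nu(k)+3$ time steps and ends at $(z_k,1/32)$, provided the fourth process accepts no point. Let $\omega(k)$ be the number of ones in the binary expansion of $k$. Since $\sum_{j\le k}\nu(j)=k-\omega(k)$, phase $k$ ends at time

$$t_k=5k-2\omega(k)\ge3k.$$

Deliver its result to the process with direction $-e_2$ at time $5k$. The delay is $2\omega(k)\le2\log_2(k+1)\le2\log_2t_k$. This process is reset every five time steps, so it tries only steps of length at least $1/16$, and none is accepted. Hence $\partial f/\partial w=1/16$ at every point held during the run. □

## 7. The complexity exponent is attained

For coordinate APPS, Theorem 5.4 gives $N_\varepsilon=O(\varepsilon^{-n\eta})$, with a constant that depends on $f$ only through $L$ and the diameter of the level set. We prove a matching lower bound in three stages.

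1. We define *sweeps*, which are Gray code paths through a grid.
2. In Lemma 7.1 we join sweeps into a path that covers a fixed fraction of a fine grid, while a periodic function is nonincreasing along it and has gradient of norm 1.
3. In Theorem 7.2 we shrink this path, insert a coarse sweep at each of its points, and make APPS follow the result.

Let $n\ge2$, let $I\subseteq\{1,\dots,n\}$ contain 2, and let $J\ge1$. List the vectors $2^{-m}e_i$, for $i\in I$ and $1\le m\le J$, as $v_0,v_1,\dots$ in order of depth, with $2^{-J}e_2$ last. An *$(I,J)$-sweep* is the path with steps $\pm v_{\nu(k)}$, $1\le k<2^{|I|J}$, in which the uses of each vector alternate in sign, starting with $+$.

Every displacement from the start of a sweep is a sum of distinct vectors of the list, so it lies in $[0,1)^n$. By Lemma 6.4 with $m=0$, the $2^{|I|J}$ points of the sweep are distinct. The total displacement is $2^{-J}e_2$, because every other vector is used an even number of times.

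In the next lemma, congruence is modulo $\mathbb Z^n$.

**Lemma 7.1.** *There is a $\mathbb Z^n$-periodic function $\varphi\in C^\infty(\mathbb R^n)$ with the following property. For every $J\ge3$ there are pairwise incongruent points $\xi_0=0,\xi_1,\dots,\xi_R$ in $[0,2]^n$, with $R+1\ge2^{nJ}/8$, such that:*

1. *$\varphi(\xi_j)$ is nonincreasing in $j$, and $\|\nabla\varphi(\xi_j)\|=1$;*
2. *each step has the form $\xi_j-\xi_{j-1}=2^{-m}d$, with $d\in\mathcal D$ and $1\le m\le J$;*
3. *for such a step and $1\le m'<m$, the point $\xi=\xi_{j-1}+2^{-m'}d$ satisfies $\varphi(\xi)\ge\varphi(\xi_{j-1})$ and is congruent to none of $\xi_j,\dots,\xi_R$.*

*Proof.* The sets

$$S_1=\{\xi:0\le\xi[1]\le\tfrac18\},\qquad S_2=\{\xi:\tfrac12\le\xi[1]\le\tfrac78,\ 0\le\xi[2]\le\tfrac18\}$$

have disjoint compact images in $\mathbb R^n/\mathbb Z^n$. Choose a smooth periodic $\varphi$ that equals $-\xi[1]$ near $S_1$ and $-\xi[2]$ near $S_2$.

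Put $h=2^{-J}$. The path consists of rounds $r=0,\dots,2^{J-3}-1$. Round $r$ starts at $rh(e_1+e_2)$ with a $(\{2,\dots,n\},J)$-sweep. This sweep stays in $S_1$, with $\varphi=-rh$, and ends at $rhe_1+(r+1)he_2$. The round continues with the three steps

$$\tfrac12e_1,\qquad he_1,\qquad-\tfrac12e_1.$$

The first two end in $S_2$, and the third ends at $(r+1)h(e_1+e_2)\in S_1$. At all three endpoints, $\varphi=-(r+1)h$. This proves properties 1 and 2.

The sweeps contain $2^{J-3}2^{(n-1)J}$ points in all. Points within a sweep are incongruent. Different sweeps, and the final point of the path, are distinguished by their first coordinates. The points in $S_2$ are distinguished by their first two coordinates. Thus all points of the path are incongruent.

It remains to check property 3. For a step within a sweep, $\xi$ has the same first coordinate as that sweep. It therefore has the same value of $\varphi$, and the only points of the path to which it can be congruent belong to that sweep. Lemma 6.4 excludes the later ones.

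For the steps $\pm e_1/2$ there is nothing to check. For the step $he_1$ with $m'=1$, the point $\xi$ is congruent to the end of the preceding sweep, which is an earlier point with a larger value of $\varphi$. For this step with $2\le m'<J$, the point $\xi$ lies in $S_2$ and $\varphi(\xi)=\varphi(\xi_{j-1})$. Moreover,

$$\xi[1]-\xi[2]=\tfrac12+2^{-m'}-h>\tfrac12,$$

whereas this difference is at most $1/2$ at every point of the path in $S_2$. □

In the following schedule a fast process can reach depth $\eta K$ while the others reach only depth $K$. This accounts for the factor $\eta$ in the exponent.

**Theorem 7.2.** *Let $n\ge2$ and $\eta\ge2$ be integers. There are a constant $L$ and a bounded set $\Omega$, depending only on $n$, with the following property. For every $\varepsilon\in(0,1/8)$ there is a function $f\in C^\infty(\mathbb R^n)$, with $L$-Lipschitz gradient and $\mathcal L(0)\subseteq\Omega$, for which some run of coordinate APPS from $x^0=0$, with instantaneous messages and evaluations of at most $\eta$ time steps, satisfies*

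$$T_\varepsilon\ge N_\varepsilon\ge\tfrac18(2\varepsilon)^{-n\eta}.$$

*Proof.* Choose $\delta=2^{-K}$ with $\varepsilon<\delta\le2\varepsilon$, so that $K\ge3$. Apply Lemma 7.1 with $J=(\eta-1)K$, and put $\Phi(x)=\delta^2\varphi(x/\delta)$.

*The path.* We form a path $z_0=0,z_1,\dots,z_N$ from blocks $j=0,\dots,R$. Block $j$ is a $(\{1,\dots,n\},K)$-sweep, with all signs reversed when $j$ is odd. The end of block $j-1$ is joined to the start of block $j$ by the step $\delta(\xi_j-\xi_{j-1})$.

Block $j$ lies in $\delta\xi_j+\delta\mathbb Z^n$, and these cosets are distinct. The total displacements of the sweeps alternate between $\delta e_2$ and $-\delta e_2$, so the path stays in $[-2,2]^n$. Its points are distinct, and

$$N+1\ge2^{nK}\cdot2^{nJ}/8=\delta^{-n\eta}/8.$$

Along the path, $\Phi$ is nonincreasing and $\|\nabla\Phi\|=\delta$. The depth $m_k$ of step $k$ satisfies $1\le m_k\le\eta K$.

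Let $F_k$ be the set of points $z_{k-1}+2^{-m}d$, with $d\in\mathcal D$ and $0\le m<m_k$, for which either $m\le K$ or $d$ is the direction of step $k$. We claim that

$$\Phi(x)\ge\Phi(z_{k-1})\quad\text{and}\quad x\notin\{z_k,\dots,z_N\}\qquad\text{for all }x\in F_k. \tag{7.1}$$

If $m\le K$, then $x\in z_{k-1}+\delta\mathbb Z^n$. So $\Phi(x)=\Phi(z_{k-1})$, and $x$ can belong to no block other than that of $z_{k-1}$. Any later points of this block are excluded by Lemma 6.4. If $m>K$, then step $k$ joins two blocks, and (7.1) follows from property 3 of Lemma 7.1 with $m'=m-K$.

*The function.* Choose a smooth, compactly supported $g$ that equals $-k$ near each $z_k$ and vanishes at the finitely many points of $\bigcup_kF_k$ that are not on the path. Choose $\mu>0$ with $|\mu g|\le1$ and $\|\mu\nabla^2g\|\le1$ everywhere. Fix, depending only on $n$, a smooth $\psi\ge0$ with bounded Hessian that vanishes on $[-3,3]^n$ and tends to infinity with $\|x\|$. Define

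$$f=\Phi+\mu g+\psi.$$

The Hessian of $f$ is bounded by $L=\sup\|\nabla^2\varphi\|+1+\sup\|\nabla^2\psi\|$, and

$$\mathcal L(0)\subseteq\Omega=\{x:\psi(x)\le2\sup|\varphi|+2\}.$$

Along the path, $f$ is strictly decreasing and $\|\nabla f\|=\delta>\varepsilon$. By (7.1), $f(x)\ge f(z_{k-1})$ for all $x\in F_k$.

*The schedule.* Phase $k$ starts at $z_{k-1}$ and lasts $m_k+1$ time steps. The process whose direction is that of step $k$ takes one time step per evaluation. Its first $m_k$ trial points lie in $F_k$, and its last is $z_k$.

Every other process divides the phase into $\lfloor m_k/\eta\rfloor+1$ evaluations of at most $\eta$ time steps each. Its greatest depth is $\lfloor m_k/\eta\rfloor$. This is at most $K$ and, because $\eta\ge2$, less than $m_k$. Hence all its trial points lie in $F_k$.

The only point accepted in phase $k$ is therefore $z_k$. After phase $N$, continue with any admissible schedule. The first $N+1$ leaders are $z_0,\dots,z_N$, so $N_\varepsilon\ge N+1\ge(2\varepsilon)^{-n\eta}/8$. □

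## 8. Conclusions

The convergence theorem of Kolda and Torczon does not need bounded delays. Among nondecreasing delay bounds, it holds for exactly those with $\liminf\tau(t)/\log t=0$. Independent, identically distributed delays with finite mean may exceed every logarithmic bound and still give almost sure convergence, because they leave arbitrarily long regular windows. Bounded delays can nevertheless be costly: for coordinate APPS, the ratio of the longest to the shortest permitted evaluation time multiplies the worst-case exponent.

The same proof allows the lower bound on the step length after a success to decay. Suppose $\Delta^{\min}$ is replaced by a positive nonincreasing function $\Delta^{\min}(t)$. On a window ending at $b$, the results of §§3 and 4 hold with $\Delta^{\min}(b)$ in the definition of $r_0$. For integer $\Lambda$ this gives $C=O(\Delta^{\min}(b)^{-n})$. With bounded delays, Lemma 4.1 then provides pauses of every length whenever $\limsup_{t\to\infty}t^{1/n}\Delta^{\min}(t)=\infty$, and the conclusion of Theorem 5.1 follows as before.

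Two quantitative questions remain open. The first is the critical constant when only messages are slow. For coordinate APPS in two variables with unit evaluation times, message delays of at most $c\log_2t$ guarantee convergence if $c<1/4$ and permit failure if $c\ge2$. The second is whether the logarithmic factor in the bound on $T_\varepsilon$ is needed. Theorems 5.4 and 7.2 determine the worst-case order of $N_\varepsilon$ exactly, but that of $T_\varepsilon$ only up to this factor.
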